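# A SHORT PROOF OF THE RELIABILITY FRONTIER FOR STATIC ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does static attention with faulty heads have an exact minimax error? Anonymous (2026) determined this error for the detection of a missing type among $D$ prototypes. They deduced that $h$ heads of $R$ reads can withstand $s$ hidden corruptions, at bounded sensitivity and unbounded count imbalance, only if $h\ge 2s+1$ and $hR\ge(2s+1)D$. This paper gives a simpler proof of the exact formula. Any encoder that separates the two labels determines an assignment of types to reads, and the indicator encoder of that assignment does at least as well. The formula then follows by dealing the types to the reads in turn. One truncated distance function serves as the optimal decoder for noise, erasures and corruptions. The same argument gives the finite-budget frontier with no further counting, and it allows unequal budgets and head faults together. A short proof of the companion threshold $hR\ge D$ is included.

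## 1 INTRODUCTION

Attention with fixed queries compresses a set of tokens into a few softmax averages (Vaswani et al., 2017; Lee et al., 2019). With $h$ heads and $R$ queries per head there are $K=hR$ such averages, called reads. Anonymous (2026), henceforth *the source paper*, asks how accurately a Lipschitz decoder can detect a missing token type from them when entire heads may fail. Its main result, Theorem 3.3 both there and here, is an exact error formula. For $s$ hidden corruptions the formula yields the requirements

$$\boxed{h\ge 2s+1\qquad\text{and}\qquad hR\ge(2s+1)D.}$$

**The existing proof.** The only earlier proof known to me is the source paper's. Its converse counts incidences between types and the heads that expose them above a prescribed level. Its construction allocates types to heads and then to reads. It decodes erasures by maxima and corruptions by medians, takes a minimum across types, and tunes a clipped affine map. The fault-free frontier for unequal budgets has a separate proof, with another counting argument and another decoder.

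**What makes the proof shorter.** There are only two labels, so the best error of an encoder depends on one number: the distance between the two classes of observations. No type has to be recovered from its faulty copies. To bound that distance, let each type choose reads that notice its absence. These choices form an assignment of exactly the kind that the construction takes as input. The converse and the construction therefore match before any optimization has been done.

**Contributions.**

(i) **One reduction.** Proposition 4.1 turns the minimax problem into a finite assignment problem. It permits unequal budgets and unequal head sizes in the presence of faults.

(ii) **Both exact frontiers.** The reliability frontier follows by round-robin dealing, and the finite-budget frontier is the case of no faults. Appendix B and the first paragraph of Appendix C contain the whole proof of the main theorem.

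(iii) **The capacity threshold.** Appendix A proves the remaining theorem of the source paper. Here the savings are smaller, and the original hard inputs are retained.

No result of the source paper is assumed. Section 5 identifies the ideas taken from it and from other work.

## 2 READS, SOURCES AND FAULTS

Fix distinct prototypes $a_1,\dots,a_D\in[0,1]^d$ with $D\ge2$. For $X=(x_1,\dots,x_T)$, put

$$f_i(x)=\|x-a_i\|_2^2/d,\qquad H(X)=\max_i\min_t f_i(x_t),\qquad \gamma=\min_{i\ne\ell}f_i(a_\ell).$$

An *encoder* consists of $K$ reads

$$A_j(X)=\frac{\sum_t e^{\sigma_j(x_t)}v_j(x_t)}{\sum_t e^{\sigma_j(x_t)}},$$

where $\sigma_j$ is an arbitrary real score map and $v_j$ is an arbitrary value map of any finite width. A *decoder* $G$ sees only the reads. Write $[u]_+=\max\{u,0\}$.

**Sources.** A nonempty multiset of prototypes is *complete* if all $D$ types occur, and *incomplete* otherwise. For an integer $n\ge1$, the class $\mathcal C_n$ consists of all incomplete multisets and those complete ones whose largest count is at most $n$ times the smallest. Its subclass $\mathcal B_n$ consists of the following pairs, for $i\in[D]$:

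- $X_i^+$ has $D-1$ copies of $a_i$ and $n(D-1)$ copies of every other prototype.
- $X_i^-$ has no copy of $a_i$ and $1+n(D-1)$ copies of every other prototype.

All members of $\mathcal B_n$ have the same length. Complete inputs have label $0$, and incomplete inputs have label $\Delta>0$. These labels equal $H$ on $\mathcal C_n$ if $f_i(a_\ell)=\Delta$ for all $i\ne\ell$. They equal $H$ on $\mathcal B_n$ if $\min_{\ell\ne i}f_i(a_\ell)=\Delta$ for all $i$. These are the source paper's two geometric hypotheses, and they play no other role.

**Budgets.** The scores of read $j$ span at most $B_j$, and its values have $\ell_\infty$ diameter at most $V_j$. An adversary may move each of its output coordinates by up to $\eta_j$. The decoder is globally $L$-Lipschitz for $\ell_\infty$. All budgets are finite and nonnegative. For $1\le k\le D$, define the nonincreasing functions

$$g_j(k)=\frac1{1+n(k-1)+n(D-k)e^{-B_j}},\qquad m_j(k)=V_jg_j(k)-2\eta_j.$$

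The index $j$ is dropped when all reads have the same budgets.

**Faults.** The reads are partitioned into $h$ heads. Besides adding noise, the adversary attacks at most $s$ heads under one of two models.

- *Revealed erasures.* The attacked heads are deleted. The decoder learns which they are, and is $L$-Lipschitz for each erasure pattern. Set $q=s+1$.
- *Hidden corruptions.* The outputs of the attacked heads are overwritten arbitrarily, without notice to the decoder. Set $q=2s+1$.

An *observation* of an input is anything the decoder may receive from it. For a source $\mathcal S$, let $\mathcal E^*(\mathcal S)$ be the infimum, over admissible encoders and decoders, of the worst absolute error on observations of inputs in $\mathcal S$.

## 3 THE CAPACITY AND RELIABILITY LAWS

The three theorems in this section are due to Anonymous (2026) and keep their original numbers.

### 3.1 How many reads suffice at every length?

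This subsection has no noise, faults or score budget. Each read has value diameter at most $V$ in a norm of its own. The decoder is $L$-Lipschitz on the product of the value convex hulls, for the maximum of those norms. The model may depend on $T$. Let $\widehat H=G(A_1,\dots,A_K)$, and let $\mathcal E_T$ be the supremum of $|\widehat H-H|$ on $([0,1]^d)^T$.

**Theorem 3.1 (Capacity).** *If $1\le K<D\le T$, then every model has*

$$\mathcal E_T\ge\frac12\left[\gamma-\frac{LV}{2+\lfloor (T-D)/K\rfloor}\right]_+.\tag{1}$$

*For each $\beta>0$, there are $D$ reads of shared quadratic features, with $V\le1$ and $L\le3$ in $\ell_\infty$, for which*

$$0\le\widehat H-H\le(\log T)/\beta.\tag{2}$$

*Hence an error $\varepsilon\in(0,\gamma/2)$ can be guaranteed at all $T\ge D$ with $LV$ bounded exactly when $K\ge D$.*

### 3.2 What can unequal budgets achieve?

**Theorem 3.2 (Finite-budget frontier).** *With noise but no head faults,*

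$$\mathcal E^*(\mathcal B_n)=\tfrac12\big[\Delta-L[t_*]_+\big]_+,\qquad t_*=\max_{r_1+\dots+r_K=D}\ \min_{j:\,r_j>0}m_j(r_j),\tag{3}$$

*where the $r_j$ are nonnegative integers. The optimum is attained with value widths given by a maximizing $(r_j)$, so with $D$ coordinates in all. Narrower widths can fail to attain it.*

### 3.3 What do whole-head faults cost?

**Theorem 3.3 (Reliability frontier).** *Let each of $h$ heads have $R$ reads, all with budgets $(B,V,\eta)$. If $h<q$, then $\mathcal E^*(\mathcal C_n)=\Delta/2$, attained by a constant. If $h\ge q$, then*

$$\boxed{\mathcal E^*(\mathcal C_n)=\tfrac12\big[\Delta-L[Vg(r)-2\eta]_+\big]_+,\qquad r=\Big\lceil\frac{qD}{hR}\Big\rceil.}\tag{4}$$

*This value is attained by giving each type $q$ indicator coordinates on distinct heads, so with $qD$ coordinates in all.*

The head and read requirements of the source paper follow.

**Corollary 3.4.** *If $h<q$ or $hR<qD$, then $\mathcal E^*(\mathcal C_n)\to\Delta/2$ as $n\to\infty$, for any sequence of budgets with $LV$ bounded. Suppose instead that $h\ge q$ and $hR\ge qD$, and fix $L>0$, $\eta$ and $V>2\eta+\Delta/L$. Then $B=\log n+b$, for a large enough constant $b$, permits zero error at every $n$ with a single decoder.*

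## 4 AN EXACT REDUCTION TO ASSIGNMENTS

An *assignment* sends each type to $q$ reads lying in distinct heads. Let $S_j$ be the set of types sent to read $j$. The *margin* of the assignment is

$$\min_{j:\,S_j\ne\varnothing}m_j(|S_j|).$$

In its *indicator encoder*, read $j$ gives score $B_j$ to the types in $S_j$ and score $0$ to all other tokens. That read has one value coordinate $V_j\mathbf 1\{x=a_i\}$ for each $i\in S_j$, and is unused if $S_j$ is empty. This encoder respects the budgets and has $qD$ coordinates.

**Proposition 4.1 (Assignment formula).** *Allow arbitrary budgets and head sizes. Let $\tau$ be the maximum of $0$ and the margins of all assignments. Whenever $\mathcal B_n\subseteq\mathcal S\subseteq\mathcal C_n$,*

$$\mathcal E^*(\mathcal S)=\tfrac12[\Delta-L\tau]_+.$$

*If assignments exist, the indicator encoder of one with largest margin attains the optimum.*

**Mechanism.** On an input with counts $c_1,\dots,c_D$ and $c_i>0$, read $j$ gives type $i$ the total weight

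$$p_{ji}=\Big(1+\sum_{\ell\ne i}\frac{c_\ell}{c_i}\,e^{\sigma_j(a_\ell)-\sigma_j(a_i)}\Big)^{-1}.\tag{5}$$

Both directions come from this identity. Indicator scores give $p_{ji}\ge g_j(|S_j|)$ for every $i\in S_j$ on complete inputs. Arbitrary scores give the reverse inequality on $X_i^+$ when $i$ is the lowest-scoring member of $S_j$. Appendix B has the full proof.

The optimum is the same on $\mathcal C_n$ as on the single-length source $\mathcal B_n$. Retuning the model at each length therefore cannot improve it.

## 5 RELATION TO PRIOR THEORY

**The source paper.** The model and the statements of Section 3 belong to Anonymous (2026). I also reuse its hard input pairs, its indicator encoder, its estimate for the lowest-scoring type in a set, and its splitting of corrupted heads between two inputs. That paper uses distance functions for decoder oracles on finite sources, but attains its frontiers with separately designed readouts. The contribution here is to extract an assignment directly from an arbitrary encoder and to prove attainment by class separation alone. The table shows what this removes.

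| Task | Source paper, Appendices B and D | Here |
|---|---|---|
| Converse for unequal budgets | Per-read capacities and a contradiction with the definition of $t_*$ | The extracted assignment is a candidate in (3) |
| Converse with faults | A second count, over strong head–type incidences | The same assignment has a read of at least average load |
| Too few heads | A separate indistinguishability argument | No assignment exists |
| Allocation | Two stages and a nested ceiling identity | One round-robin deal |
| Decoding | Three order-statistic readouts, with tuned slopes and cases on the sign of the margin | The single formula (6) |

The original readouts remain more convenient to evaluate than (6). They are not needed to prove the theorems.

**Lipschitz decoding and redundancy.** Formula (6) is a two-label instance of the extension method of McShane (1934). Von Luxburg and Bousquet (2004) develop classification by distances to sets. The values $s+1$ and $2s+1$ come from the minimum-distance principle of coding theory (Hamming, 1950). Load bounds from replication, and cyclic placements meeting them, are standard in gradient coding (Tandon et al., 2017; Chen et al., 2018; Wang et al., 2019). The source paper also places types on heads cyclically.

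**Head count.** Yu et al. (2026) prove approximation lower bounds by locating a feature on which no head concentrates. Their upper bound devotes one head to each feature. Both ideas appear in Appendix A.

**Conclusion.** For missing-type detection, optimizing a static attention encoder amounts to assigning types to reads. The condition $h\ge q$ says that an assignment exists. Given this, the condition $hR\ge qD$ says that no two types have to share a read.

## A PROOF OF THE CAPACITY THRESHOLD

**Lower bound.** Put $k=\lfloor(T-D)/K\rfloor$ and $\theta=1/(k+2)$. Let each read pick one of its highest-scoring prototypes. Since $K<D$, some $a_i$ is never picked. Build $X$ from one copy of every prototype and $k$ further copies of each read's pick, and pad it to length $T$ with some $a_\ell\ne a_i$. Obtain $Y$ by changing the only $a_i$ to $a_\ell$. Then $H(X)=0$ and $H(Y)\ge\gamma$.

Fix a read. Let $W$ be the convex hull of its values, and let $u\in W$ be its output on the $T-1$ unchanged tokens. These include at least $k+1$ copies of its pick, so the changed token has weight at most $\theta$ in each input. Both outputs therefore lie in $(1-\theta)u+\theta W$, a set of diameter at most $\theta V$. Thus $\gamma\le2\mathcal E_T+LV\theta$, which gives (1).

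**Upper bound.** Give read $i$ the score $-\beta f_i$ and the scalar value $f_i\in[0,1]$. Put $\mu_i=\min_tf_i(x_t)$ and $y_t=f_i(x_t)-\mu_i\ge0$. The weights are $e^{-\beta y_t}/Z$, where $Z=\sum_te^{-\beta y_t}\ge1$. By convexity of the exponential,

$$1\le e^{\beta(A_i-\mu_i)}\le\sum_t\frac{e^{-\beta y_t}}{Z}\,e^{\beta y_t}=\frac TZ\le T.$$

So $\widehat H=\max_iA_i$ satisfies (2), even with $V=L=1$. For shared values, pool $(x,\|x\|_2^2/d)\in[0,1]^{d+1}$ instead. Each $f_i$ is affine in this feature, with coefficients of $\ell_1$ norm $1+2\|a_i\|_1/d\le3$. Applying these affine maps after pooling gives the same $\widehat H$ with $V\le1$ and $L\le3$.

**Threshold.** For $K<D$ and bounded $LV$, the bound (1) tends to $\gamma/2$ as $T\to\infty$. For $K\ge D$, use $D$ of the reads with $\beta=(\log T)/\varepsilon$. □

## B PROOF OF THE ASSIGNMENT FORMULA

**Separation determines the error.** Fix an encoder. Let $P$ and $N$ be the sets of observations of complete and incomplete inputs in $\mathcal S$. Measure $\ell_\infty$ distances only between vectors with the same erasure pattern; every pattern occurs in both sets. Put

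$$\delta=\operatorname{dist}(P,N),\qquad \epsilon=\tfrac12[\Delta-L\delta]_+.$$

A decoder with worst error $E$ satisfies $\Delta\le2E+L\|z-z'\|_\infty$ for all $z\in P$ and $z'\in N$ with the same pattern. Hence $E\ge\epsilon$. Conversely,

$$G(z)=\min\{\Delta-\epsilon,\ \epsilon+L\operatorname{dist}(z,P)\}\tag{6}$$

is globally $L$-Lipschitz for each pattern, equals $\epsilon$ on $P$, and equals $\Delta-\epsilon$ on $N$. The best error of the encoder is therefore $\epsilon$. It remains to show that the largest possible $\delta$ is $\tau$.

**An indicator encoder has $\delta$ at least its margin.** Take observations, with the same erasure pattern, of a complete input and of an input missing type $i$. At most $q-1$ heads are attacked in the two together. So some read $j$ with $i\in S_j$ is attacked in neither.

Before noise, its coordinate for $i$ is $0$ on the incomplete input and $V_jp_{ji}$ on the complete one. In (5), the count ratios are at most $n$, and the exponents are $0$ for $\ell\in S_j$ and $-B_j$ otherwise. Thus $p_{ji}\ge g_j(|S_j|)$, and after noise the observations differ by at least $m_j(|S_j|)$.

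**Any encoder with $\delta>0$ yields an assignment of margin at least $\delta$.** Say that read $j$ *notices* type $i$ if

$$\|A_j(X_i^+)-A_j(X_i^-)\|_\infty\ge\delta+2\eta_j.$$

At least $q$ heads contain a read that notices $i$. Otherwise the adversary could remove the difference between $X_i^+$ and $X_i^-$ on all such heads. Under erasures it deletes them. Under corruptions it splits them into two groups of size at most $s$, and overwrites one group on each input with the outputs of the other input. On every remaining read, noise brings the two outputs to distance less than $\delta$. This contradicts the definition of $\delta$.

Send each type to $q$ reads that notice it, in distinct heads. Given a nonempty $S_j$, let $i$ be its lowest-scoring member and evaluate (5) on $X_i^+$. The count ratios equal $n$, and the exponents are at least $0$ for $\ell\in S_j$ and at least $-B_j$ otherwise. Thus $p_{ji}\le g_j(|S_j|)$. The types other than $i$ have the same relative proportions in $X_i^+$ and $X_i^-$, so

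$$A_j(X_i^+)=p_{ji}\,v_j(a_i)+(1-p_{ji})A_j(X_i^-).$$

Since $j$ notices $i$ and $A_j(X_i^-)$ is an average of values,

$$\delta+2\eta_j\le p_{ji}\,\|v_j(a_i)-A_j(X_i^-)\|_\infty\le V_j\,g_j(|S_j|).$$

The assignment has margin at least $\delta$. As $\delta\ge0$ always holds, the two directions show that the largest possible $\delta$ is $\tau$. □

## C PROOFS OF THE TWO FRONTIERS

**Theorem 3.3.** If $h<q$, no assignment exists, so $\tau=0$ and the constant $\Delta/2$ is optimal. Let $h\ge q$. Every assignment puts $qD$ copies on $hR$ reads, so some read receives at least $r$ types. To achieve this load, arrange the reads in a circle, numbered so that read $j$ lies in head $j\bmod h$. Deal around the circle, one copy per read, first the $q$ copies of type $1$, then those of type $2$, and so on. Any $q\le h$ consecutive reads lie in distinct heads, and no read receives more than $r$ copies. Since $g$ is nonincreasing, $\tau=[Vg(r)-2\eta]_+$. Proposition 4.1 gives (4) and its attainment. □

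**Corollary 3.4.** The case $h<q$ is immediate. If $h\ge q$ and $hR<qD$, then $r\ge2$, so $g(r)\le1/(n+1)$ at any contrast and (4) tends to $\Delta/2$.

If both requirements hold, then $r=1$. Put $\lambda=(2\eta+\Delta/L)/V\in(0,1)$ and take $b\ge\max\{0,\log((D-1)\lambda/(1-\lambda))\}$. With $B=\log n+b$,

$$g(1)=\frac1{1+(D-1)e^{-b}}\ge\lambda,$$

so (4) vanishes. Neither the assignment nor the coordinate bounds $0$ and $Vg(1)$ depend on $n$. The unions of $P$ and of $N$ over all $n$ are therefore still at least $\Delta/L$ apart, and (6) applied to these unions gives a single decoder. □

**Theorem 3.2.** Take $s=0$, so $q=1$. An assignment is then a partition of the types among the reads, with sizes $r_j$ summing to $D$. Hence $\tau=[t_*]_+$, and Proposition 4.1 gives (3) with the stated widths.

For the last assertion, take $D=3$, $K=n=V=1$, $B=\eta=0$ and $L=3\Delta$. Then $t_*=1/3$ and the optimum is zero. With scalar values, let $i$ be the type with the middle value. That value is within $1/2$ of the mean of the other two, so the reads of $X_i^+$ and $X_i^-$ differ by at most $1/6$. The error is then at least $\Delta/4$. □
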